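# A short proof of universality for Convolutional Neural Operators

Claude

*Autonomous unpublished manuscript*

> **Abstract.** Convolutional neural operators (CNOs) apply a low-pass filter after each activation, and the existing proof of their universality is built around estimating what this filter removes. We give a proof that needs no such estimate. The target operator is approximated by a polynomial in finitely many bandlimited convolutions. This polynomial is itself bandlimited, so a wide enough filter leaves it unchanged. The neurons are chosen last. The argument recovers the universality theorem of Raonić et al. in full, including the version with source terms, and applies to every continuous non-polynomial activation.

## 1 Introduction.

A partial differential equation (PDE) determines a *solution operator*, which sends coefficients or initial data to solutions. In *operator learning*, this map is replaced by a trainable surrogate. The first theoretical question about a class of surrogates is whether it is *universal*, i.e., whether it can reach any prescribed accuracy. Positive answers are known for operator networks [4], Fourier neural operators [7] and broad families of nonlocal architectures [6, 9].

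The *convolutional neural operator* (CNO) of Raonić, Molinaro, De Ryck, Rohner, Bartolucci, Alaifari, Mishra and de Bézenac [14] obeys an additional constraint. Following [5], it keeps all signals bandlimited by filtering the output of each activation. Its universality is the main theorem of that paper [14, Theorems 3.1 and B.2], and we know of no proof other than the original one. That proof constructs a network on a coarse grid, bounds a Sobolev norm of its output, and transfers it to a second grid so fine that filtering does little harm.

We show that this analysis disappears if the band is chosen *before* the network. Our contributions are the following.

- We prove the theorem in three short steps, which select a polynomial, a band and a set of neurons, in this order. The only approximation theorem we quote is that of Stone and Weierstrass. No lemma of [14] and no universality theorem for neural networks is assumed.
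- The proof needs weaker hypotheses. The activation does not have to be differentiable, so ReLU and Leaky ReLU are allowed. The filter can be any bounded projection onto the band.
- For PDEs with source terms, four fixed Fourier features suffice at every accuracy. In [14], their number grows as the tolerance decreases.

Thus, universality of CNOs follows from the same two ingredients as universality of ordinary shallow networks: polynomials are dense, and neurons reproduce polynomials.

## 2 Convolutional Neural Operators.

**Setting.** We work with real-valued functions on the torus $D=\mathbb R^2/\mathbb Z^2$. We write $\|\cdot\|_p$ for the norm of $L^p(D)$, so that $\|\cdot\|_2\le\|\cdot\|_\infty$. Convolution is denoted by $\star$ and translation by $\tau_hv=v(\cdot+h)$.

**Bandlimited Functions.** For $w\in\mathbb N$, let $\mathcal B_w$ be the space of trigonometric polynomials with frequencies in $[-w,w]^2$. Frequencies add under multiplication, so

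$$\mathcal B_m\cdot\mathcal B_n\subset\mathcal B_{m+n}.\tag{2.1}$$

Let $\Gamma_w=(N^{-1}\mathbb Z/\mathbb Z)^2$ be the uniform grid with $N=2w+1$. An input enters $\mathcal B_w$ through an *encoder* $E_w$. This is either the Fourier truncation $P_w$ or, for continuous inputs, the trigonometric interpolation $I_w$ on $\Gamma_w$.

**Convolution Operator.** The linear layers are the *grid convolutions* $\mathcal Kv(x)=\sum_{z\in\Gamma_w}k_z\,v(x-z)$, with real weights $k_z$. On $\mathcal B_w$, convolution with a bandlimited kernel has exactly this form, because (see **SM** A.1)

$$(g\star v)(x)=\frac1{N^2}\sum_{z\in\Gamma_w}g(z)\,v(x-z),\qquad g,v\in\mathcal B_w,\quad x\in D.\tag{2.2}$$

**Activation Layer.** Fix a continuous function $\sigma:\mathbb R\to\mathbb R$ that is not a polynomial. For each $w$, fix a *filter*, by which we mean a bounded linear map $\Pi_w:C(D)\to\mathcal B_w$ that is the identity on $\mathcal B_w$. Its operator norm for $\|\cdot\|_\infty$ is denoted by $\|\Pi_w\|$. The activation layer is $v\mapsto\Pi_w\sigma(v)$. This covers the continuous, oversampled and interpolated layers of [14] (see **SM** A.2).

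**CNOs with a Single Block.** A CNO is a composition of these layers and of changes of band. We only need the ones of the form

$$\mathcal G(a)=\sum_{j=1}^Jc_j\,\Pi_w\,\sigma\big(\mathcal K_jE_wa+\beta_j\cdot\phi+b_j\big).\tag{2.3}$$

Here the $\mathcal K_j$ are grid convolutions, $c_j,b_j\in\mathbb R$, $\beta_j\in\mathbb R^4$, and

$$\phi(x)=(\cos2\pi x_1,\ \sin2\pi x_1,\ \cos2\pi x_2,\ \sin2\pi x_2)$$

consists of four optional input channels, the *Fourier features*. We say that $\mathcal G$ *uses no features* if every $\beta_j$ vanishes. In the terminology of [14], (2.3) is a trivial lifting, one invariant block and a $1\times1$ projection layer. The biases $b_j$ are suppressed in the layer formulas of [14], but they are part of the networks used in its proof [14, Theorem B.6].

## 3 Universal Approximation by CNOs.

Consider a PDE on $D$ in which the position enters only through a coefficient $a$ and source terms $f=(f_1,\dots,f_\ell)$, where $\ell\ge0$. Let $\tilde{\mathcal G}:\tilde{\mathcal X}\subset H^r(D)^{1+\ell}\to H^r(D)$ be its solution operator. As in [14], the role of this structural assumption is that translating the data translates the solution:

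$$\tau_h\tilde{\mathcal X}=\tilde{\mathcal X},\qquad\tilde{\mathcal G}(\tau_ha,\tau_hf)=\tau_h\tilde{\mathcal G}(a,f),\qquad h\in D.\tag{3.1}$$

Domains that are not translation invariant are treated in Remark B.3. The other hypothesis of [14] is the stability estimate

$$\|\tilde{\mathcal G}(a,f)-\tilde{\mathcal G}(a',f')\|_p\le\omega\Big(\|a-a'\|_{H^s}+\max_i\|f_i-f_i'\|_{H^s}\Big)\quad\text{on }\tilde{\mathcal X},\tag{3.2}$$

where $\omega:[0,\infty)\to[0,\infty)$ is increasing and $\omega(t)\to0$ as $t\to0$. We fix $f$ and approximate $\mathcal G^\dagger=\tilde{\mathcal G}(\cdot,f)$ on $\mathcal X^*=\{a:(a,f)\in\tilde{\mathcal X}\}$.

**Theorem 3.1.** *Let $p\in\{2,\infty\}$ and $r>s\ge0$, and assume (3.1) and (3.2). For all $B,\varepsilon>0$, there is a CNO $\mathcal G$ of the form (2.3), with $E_w=P_w$, such that*

$$\|\mathcal G^\dagger(a)-\mathcal G(a)\|_p<\varepsilon\qquad\text{whenever }a\in\mathcal X^*\text{ and }\|a\|_{H^r}\le B.$$

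*If $\ell=0$, then $\mathcal G$ uses no features. If $r>1$, which is the range in which $H^r(D)$ has point values, the same statements hold with $E_w=I_w$.*

The case $\ell=0$ gives [14, Theorem 3.1], and the general case gives [14, Theorem B.2]. The additional assumptions made there, namely $s\in\mathbb N_0$, $r>2/p$ and $\sigma\in C^r$, are not needed. In **SM** B, we derive the theorem from a statement about continuous operators on compact sets.

## 4 Discussion.

**Summary.** A polynomial in bandlimited convolutions passes unchanged through any filter with a sufficiently large band. Once that band is fixed, the filter is a single bounded operator. A network close enough to the polynomial therefore remains close to it after filtering.

**Comparison to Related Work.** The proof in [14] invokes the universal approximation theorem of [10]. It then also needs the following:

- an interpolation error estimate, applied to both input and output;
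- an $H^r$ bound for the output of the network;
- the conversion of fully connected networks into convolutional ones [12];
- two nested grids linked by dilated kernels, which are essential to that argument [14, Remark B.3].

We use none of these four tools. The standard proof of the theorem of [10], see also [13], combines density of polynomials with the differentiation argument reproduced in Lemma B.6. We apply these two halves separately and choose the band between them. This ordering is the new point of the paper.

The ingredients themselves are known. Boyd and Chua [1] approximated time-invariant operators by polynomials in linear filters using the Stone–Weierstrass theorem, and Sandberg and Xu [15] treated multidimensional signals. Step 1 below is a periodic version of that argument. Koren and Lanthaler [6] regard an operator as a function of the pair (input, position), as we do, to obtain a universality criterion for convolutional architectures with positional inputs. Other universality theorems for convolutional models on function spaces are due to Yarotsky [17], Kumagai and Sannai [8], and Chen, He and Tai [3]. These results do not impose the bandlimited activation layer of a CNO. The limited bandwidth of polynomial nonlinearities motivates the polynomial activations of [11] and [14, Remark B.4], and it also plays a role in the Fourier neural operator bounds of [2]. Here the polynomial only serves for comparison, and the activation remains arbitrary.

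**Limitations and Future Work.** Like the original, our proof gives no rate, uses kernels that extend over the whole torus, and does not cover the windowed filters used in practice, which are not projections. Our kernels are in general dense, whereas the dilated kernels of [14] are sparse. A quantitative version would require control of the degree and coefficients of the polynomial in Step 1.

---

# Supplementary Material

## A Technical Details for Section 2.

### A.1 Exactness of grid convolutions

The mean of $e^{2\pi ik\cdot z}$ over the uniform $L\times L$ grid is $1$ if $k\in L\mathbb Z^2$ and $0$ otherwise. Hence the grid mean equals the integral for every trigonometric polynomial whose frequencies satisfy $|k|_\infty<L$. For $g,v\in\mathcal B_w$, the function $z\mapsto g(z)v(x-z)$ lies in $\mathcal B_{2w}$, and $2w<N$. This proves (2.2).

### A.2 Filters and discrete implementation

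The continuous activation layer [14, SM A.5] corresponds to $\Pi_w=P_w$. Applying the activation on an $L\times L$ grid with $L\ge N$ and then downsampling, as in [14, SM A.4], corresponds to

$$\Pi_wv(x)=\sum_{|k|_\infty\le w}\Big(\frac1{L^2}\sum_zv(z)e^{-2\pi ik\cdot z}\Big)e^{2\pi ik\cdot x},$$

where $z$ runs over that grid. This map is bounded, and it fixes $\mathcal B_w$ by **SM** A.1.

For $L=N$ it equals $I_w$, the filter used in the proof of [14, Theorem B.2]. If $E_w=\Pi_w=I_w$, then (2.3) reads

$$\mathcal G(a)(x)=\sum_jc_j\,\sigma\Big(\sum_{z\in\Gamma_w}k_{j,z}\,a(x-z)+\beta_j\cdot\phi(x)+b_j\Big),\qquad x\in\Gamma_w.$$

This is the implementation asserted in that theorem: one block acting on the samples of $a$ and of the features.

## B Proof of Theorem 3.1.

The construction uses only the following properties.

**Setting B.1.** Let $Y=L^2(D)$ if $p=2$ and $Y=C(D)$ if $p=\infty$.

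1. The set $A\subset H^s(D)$ is compact, where $s\ge0$, and $\mathcal G^\dagger:A\to Y$ is continuous.
2. Either $E_w=P_w$ for all $w$, or $E_w=I_w$ for all $w$. In the second case, $A$ is also a bounded equicontinuous subset of $C(D)$.

**Theorem B.2.** *In Setting B.1, for every $\varepsilon>0$ there is a CNO (2.3) with $\|\mathcal G^\dagger(a)-\mathcal G(a)\|_p<\varepsilon$ for all $a\in A$. No features are needed if, for all $a,a'\in A$ and $x,x'\in D$,*

$$\tau_xa=\tau_{x'}a'\quad\Longrightarrow\quad\tau_x\mathcal G^\dagger(a)=\tau_{x'}\mathcal G^\dagger(a').\tag{B.1}$$

*Proof.* **Step 1: choice of the polynomial.** Mollification operators are contractions of $Y$ that converge pointwise to the identity, hence uniformly on the compact set $\mathcal G^\dagger(A)$. Fix a smooth mollifier $\eta$ with

$$\|\mathcal G^\dagger(a)-\eta\star\mathcal G^\dagger(a)\|_p<\varepsilon/3,\qquad a\in A.\tag{B.2}$$

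The function $F(a,x)=(\eta\star\mathcal G^\dagger(a))(x)$ is continuous on the compact space $A\times D$. So are the *generators*

$$(a,x)\mapsto(g\star a)(x)=\int_Dg(-y)\,\tau_xa(y)\,dy,\qquad g\text{ a trigonometric polynomial}.$$

If all generators agree at $(a,x)$ and $(a',x')$, then $\tau_xa$ and $\tau_{x'}a'$ have the same Fourier coefficients and are equal. Under (B.1), this gives $F(a,x)=F(a',x')$. If (B.1) is not assumed, we add the four components of $\phi(x)$ to the generators. Agreement then forces $x=x'$, and hence $a=a'$.

In both cases, the Stone–Weierstrass theorem (Theorem B.5) provides a finite list of generators, written as a vector $\Lambda a(x)\in\mathbb R^n$, and a polynomial $q$ on $\mathbb R^n$ such that

$$\max_{(a,x)\in A\times D}|F(a,x)-q(\Lambda a(x))|<\varepsilon/3.\tag{B.3}$$

**Step 2: choice of the band.** Take $m,d\ge1$ such that all kernels $g$ in $\Lambda$ belong to $\mathcal B_m$ and $\deg q\le d$. For $w\ge md$, put $y_a=\Lambda(E_wa)$. The components of $y_a$ lie in $\mathcal B_m$, so $q(y_a)\in\mathcal B_w$ by (2.1). Therefore

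$$\Pi_w\,q(y_a)=q(y_a).\tag{B.4}$$

If $E_w=P_w$, then $y_a=\Lambda a$. If $E_w=I_w$, then (2.2), with its two factors exchanged, gives

$$(g\star I_wa)(x)=\frac1{N^2}\sum_{z\in\Gamma_w}a(z)\,g(x-z).$$

These are Riemann sums of an equicontinuous family, so $y_a(x)\to\Lambda a(x)$ uniformly on $A\times D$ as $w\to\infty$. In either case, (B.3) allows us to fix $w\ge md$ such that

$$\|\eta\star\mathcal G^\dagger(a)-q(y_a)\|_\infty<\varepsilon/3,\qquad a\in A.\tag{B.5}$$

**Step 3: choice of the neurons.** The values $y_a(x)$, for $(a,x)\in A\times D$, lie in a compact cube $Q$. By Lemma B.6, there is a finite sum $\psi(y)=\sum_jc_j\sigma(\lambda_j\cdot y+b_j)$ with

$$\max_Q|\psi-q|<\frac{\varepsilon}{3\|\Pi_w\|}.$$

Define $\mathcal G(a)=\Pi_w\psi(y_a)$. Each $\lambda_j\cdot y_a$ equals $g_j\star E_wa+\beta_j\cdot\phi$ for some $g_j\in\mathcal B_m$ and $\beta_j\in\mathbb R^4$, with $\beta_j=0$ under (B.1). By (2.2), $\mathcal G$ is therefore of the form (2.3). By (B.4),

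$$\|q(y_a)-\mathcal G(a)\|_\infty=\big\|\Pi_w\big[(q-\psi)(y_a)\big]\big\|_\infty<\varepsilon/3.$$

Adding (B.2) and (B.5) completes the proof. ∎

*Proof of Theorem 3.1.* Let $S=\{a\in\mathcal X^*:\|a\|_{H^r}\le B\}$, and let $A$ be its closure in $H^s(D)$. The set $A$ is bounded in $H^r(D)$, and it is compact in $H^s(D)$ by Rellich's theorem. If $r>1$, the Sobolev embedding into a Hölder space makes it bounded and equicontinuous in $C(D)$.

Next, $u=\mathcal G^\dagger(a)$ belongs to $Y$ for $a\in S$. This is clear for $p=2$. For $p=\infty$, (3.1), (3.2) and the continuity of translation in $H^s$ give $\|\tau_hu-u\|_\infty\to0$ as $h\to0$. Thus $u$ is the $L^\infty$ limit of its mollifications and has a continuous representative.

By (3.2), $\mathcal G^\dagger:S\to Y$ is uniformly continuous for the $H^s$ norm, so it extends continuously to $A$. If $\ell=0$, then $S$ is translation invariant and the identity $\mathcal G^\dagger\tau_h=\tau_h\mathcal G^\dagger$ passes to its closure, which gives (B.1). Theorem B.2 now applies. ∎

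**Remark B.3 (Domains without translation invariance).** The invariance of the domain in (3.1) is implicit in [14], whose proof applies the operator to all translates of an input. We used it only to obtain continuous outputs for $p=\infty$, which is automatic if $r>1$, and to obtain (B.1) on $A$. The argument covers any domain with these two properties. For instance, if $\mathcal X^*$ is compact, then $A=S$, and (B.1) just says that translated admissible coefficients have translated solutions.

Both properties are also necessary. A CNO of any depth with no features and with Fourier truncations as encoder and filters is a continuous map $L^2(D)\to C(D)$ that commutes with translations. If such maps converge to $\mathcal G^\dagger$ uniformly on $S$, they converge uniformly on $A$. The limit then takes values in $Y$ and satisfies (B.1).

**Remark B.4 (Polynomial activations).** Suppose that one insists on the exact inclusion $\sigma(\mathcal B_w)\subset\mathcal B_{\overline w}$, for some $\overline w$, from [14, Section 2]. One can then take $\sigma(t)=t^d$, with $d$ as in Step 2. Since $\sigma^{(k)}(1)\ne0$ for $k\le d$, the differentiation argument in Lemma B.6 still produces $q$, and Step 3 goes through.

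### B.1 Auxiliary results

**Theorem B.5 (Stone–Weierstrass [16]).** *Let $Z$ be a compact Hausdorff space, $\mathcal F\subset C(Z)$ and $F\in C(Z)$. Suppose that $F(z)=F(z')$ whenever all members of $\mathcal F$ agree at $z$ and $z'$. Then $F$ is a uniform limit of real polynomials, each in finitely many members of $\mathcal F$.*

This is the familiar statement for point-separating unital algebras, applied to the image of $Z$ in $\mathbb R^{\mathcal F}$. That image is a quotient of $Z$, so $F$ descends to it continuously.

The next lemma and its method are from [10, 13]. We include the proof for completeness.

**Lemma B.6.** *Let $\sigma$ be continuous and not a polynomial, and let $Q\subset\mathbb R^n$ be compact. The closed span $V\subset C(Q)$ of the functions $y\mapsto\sigma(\lambda\cdot y+b)$, with $\lambda\in\mathbb R^n$ and $b\in\mathbb R$, contains every polynomial.*

*Proof.* Fix a multi-index $\alpha$ and let $k=|\alpha|$. There are $\rho\in C_c^\infty(\mathbb R)$ and $b\in\mathbb R$ such that $\tilde\sigma=\sigma\star\rho$ satisfies $\tilde\sigma^{(k)}(b)\ne0$. Otherwise $\sigma$ would be a locally uniform limit of polynomials of degree less than $k$, and hence a polynomial.

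For every $\lambda$, the function

$$y\mapsto\tilde\sigma(\lambda\cdot y+b)=\int\sigma(\lambda\cdot y+b-t)\,\rho(t)\,dt$$

lies in $V$, because its Riemann sums converge uniformly on $Q$. Its derivatives in $\lambda$ of all orders lie in $V$ too, because difference quotients converge uniformly on $Q$. The derivative $\partial_\lambda^\alpha$ at $\lambda=0$ is $\tilde\sigma^{(k)}(b)\,y^\alpha$. Hence $y^\alpha\in V$. ∎
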